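# Episode Length Changes the Minimax Rate of Sparse Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the length of the logged episodes affects batch reinforcement learning (RL) in sparse linear Markov decision processes. We fix the number of transitions and the restricted eigenvalue of the data, and let the behavior policy randomize its actions. Longer episodes then lower the minimax error by polynomial factors in the sparsity $s$ and the horizon $H$. For off-policy evaluation, a second transition per episode improves the rate from $sH^2\sqrt{\log d}$ to $s^{1/2}H^{3/2}$. This rate is free of the ambient dimension $d$, needs no signal strength condition, and is attained in polynomial time. For policy optimization, we determine the large-sample minimax rate in all parameters, up to logarithms. As episodes grow, it passes from $sH^2$ through $\min\{s^{3/4}H^{7/4},sH^{3/2}\}$ to $s^{3/4}H^{3/2}$.

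## 1 Introduction

In batch RL, a learner receives logged episodes and must either evaluate a policy or find a good one. To handle many candidate features, Hao, Duan, Lattimore, Szepesvári and Wang (2020) introduced sparse linear MDPs, whose transitions depend on $s$ unknown features out of $d$. Let $H=1/(1-\gamma)$, and suppose the $N$ logged transitions have restricted eigenvalue $\kappa$. Up to logarithms, they placed the error of policy optimization between $\sqrt{sH^3/(\kappa N)}$ and $sH^{7/2}/(\kappa\sqrt N)$.

Their dataset consists of episodes of length $L$, but $L$ enters their theorems only by raising the required sample size. We ask whether it also brings a benefit. *With $N$ and $\kappa$ fixed, how does the best achievable error depend on $L$?*

### 1.1 Contributions

First, we identify two effects of episodic data. When $L\ge2$, the restricted eigenvalue condition forces the data to visit every reachable state. As $L$ grows, the average conditional variance of the optimal value function in the data falls to $O(H+H^2/L)$.

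Second, we give algorithms that exploit these effects, and matching lower bounds. The table shows $\sqrt N$ times the minimax error from a reachable start. It omits logarithms and treats $\kappa$ and the smallest action probability as constants.

| Episode length | Evaluation | Optimization |
|---|---|---|
| $L=1$ | $sH^2$ | $sH^2$ |
| $L=2$ | $s^{1/2}H^{3/2}$ | $\min\{s^{3/4}H^{7/4},\,sH^{3/2}\}$ |
| $L\ge H$ | $s^{1/2}H^{3/2}$ | $s^{3/4}H^{3/2}$ |

The theorems track all parameters. For optimization they also give the rate in the supremum norm.

Finally, we show that the $s^{3/4}$ rate can be attained by linear programming.

### 1.2 Related work

**Sparse batch RL.** The closest work is Hao et al. (2020). Besides the bounds above, they obtain a dimension-free evaluation bound when every relevant feature has a strong signal. Tran et al. (2025) treat corrupted data and single-policy coverage. Their bound under uniform coverage is linear in $s$. Zhao et al. (2026) evaluate policies with sparse additive value functions from few long trajectories. None of these works determines how the minimax rate depends on $L$.

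**Coverage and trajectories.** Proposition 1 is a pointwise version of the one-step-back argument for low-rank MDPs (Agarwal et al., 2020). Uehara, Zhang and Sun (2022) apply that argument offline with a randomized behavior policy. They require a class of transition models, whereas our next-state factors are unrestricted. Tkachuk, Weisz and Szepesvári (2024) show a different benefit of trajectories, under linear $q^\pi$-realizability.

**Techniques.** We borrow the following ideas.

- The total-variance argument comes from Azar, Munos and Kappen (2013), recentering from Sidford et al. (2018), and variance weighting from Zhou, Gu and Szepesvári (2021).
- Algorithm 1 uses residual balancing (Athey, Imbens and Wager, 2018; see Li and Jiang, 2026, for RL), with weights built online as in Deshpande et al. (2018).
- Algorithm 2 combines Maurey's sparsification with the disagreement-based regression of Amortila, Cao and Krishnamurthy (2024). Related regression bounds appear in Li, Cai and Li (2022) and Ma, Pathak and Wainwright (2023).
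- The lower bounds hide a random support, as in Collier, Comminges and Tsybakov (2017).

## 2 Preliminaries

**Notations.** We write $z=(x,a)$, $g_w(z)=\phi(z)^\top w$ and $\mathbb Vf=Pf^2-(Pf)^2$. The integral of $f$ under $\mu$ is $\mu(f)$, and $\Pi_I$ denotes clipping to an interval $I$. The symbols $c$, $\lesssim$ and $\gtrsim$ involve absolute constants only. For a failure probability $\delta\le1/2$, put
$$\ell=\log(dN/\delta),\qquad \ell_0=\log(N/\delta),\qquad \epsilon=\sqrt{\ell/(\kappa N)}.$$

### 2.1 Problem definition

Let $(\mathcal X,\mathcal A,P,r,\gamma)$ be a finite discounted MDP with known rewards in $[0,1]$. A stationary policy $\pi$ has value function $v^\pi$. From a start distribution $\xi$, it has value $v^\pi_\xi$ and normalized discounted occupancy $\mu^\pi_\xi$. The optimal value function is $v^*$.

**Assumption 1 (Sparse linear MDP).** The known features satisfy $\|\phi(z)\|_\infty\le1$, and $P(x'|z)=\sum_{k\in\mathcal K}\phi_k(z)\psi_k(x')$ for an unknown $\mathcal K\subseteq[d]$ with $|\mathcal K|\le s$.

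**Assumption 2 (Randomized episodes).** The data are $N/L$ i.i.d. episodes of $L$ consecutive transitions $(z_i,x_i')$. The behavior policy may be unknown and history dependent. It always gives each action probability at least $1/A$.

Let $\bar\mu$ be the state-action law averaged over all $L$ steps, and $\bar\mu^-$ its average over the first $L-1$ steps. Put $\Sigma=\bar\mu(\phi\phi^\top)$ and $\Sigma^-=\bar\mu^-(\phi\phi^\top)$. The restricted eigenvalue is
$$C_{\min}(\Sigma,s)=\min\Big\{\frac{\theta^\top\Sigma\theta}{\|\theta_S\|_2^2}:\ |S|\le s,\ \|\theta_{S^c}\|_1\le3\|\theta_S\|_1\Big\}.$$

**Assumption 3 (Conditioning).** $C_{\min}(\Sigma,s)\ge\kappa>0$. If $L\ge2$, also $C_{\min}(\Sigma^-,s)\ge\kappa$.

The second condition excludes data that are informative only at the last step. It coincides with the first for stationary episodes. When $L\ge32s/\kappa$ it follows from the first with $\kappa/2$, since one step contributes at most $16s\|\theta_S\|_2^2/L$.

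The learner knows $s$, $\kappa$ and $A$. We call $\xi_0$ *reachable* if it is a mixture of rows $P(\cdot|z)$, as when a policy takes over a running system. A bound on $v^*_{\xi_0}-v^{\hat\pi}_{\xi_0}$ for all reachable $\xi_0$ is also a bound on $\|Q^*-Q^{\hat\pi}\|_\infty$.

### 2.2 Two consequences of episodic data

**Proposition 1 (Conditioning implies concentrability).** Let Assumptions 1–3 hold with $L\ge2$, and put $C=2As/\kappa$. Then $P(x'|z)\le C\bar\mu(x',a')$ for all $z,x',a'$. Hence $\mu^\pi_\xi\le C\bar\mu$ for every policy $\pi$ and every reachable $\xi$.

Hao et al. present their eigenvalue condition as a relaxation of entrywise concentrability. For randomized episodes it implies that condition.

**Proposition 2 (Variance budget).** For every $\pi$ and $\xi$, both $\mu^\pi_\xi(\mathbb Vv^*)$ and $\mu^\pi_\xi(\mathbb Vv^\pi)$ are at most $3H$. Moreover, $\bar\mu(\mathbb Vv^*)\le2H+H^2/L$.

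Our rates are expressed through
$$\Lambda=1+\kappa\min(L,H),\qquad R_1=\frac{sH}{\sqrt\Lambda},\qquad R_2=\begin{cases}\sqrt{sAH},&L\ge2,\\ \infty,&L=1.\end{cases}$$
Here $R_1$ is the cost of predicting at a state by extrapolating through the features. The quantity $R_2$ is the cost of using the visits guaranteed by Proposition 1.

## 3 Off-Policy Evaluation From Episodes

### 3.1 A pilot fit

Split the episodes into five folds of $n=N/5$ transitions. To *fit* a function $f$ means to regress $f(x_i')$ on $\phi(z_i)$. We use either the Lasso or *best subset*, which is least squares over $\|w\|_0\le s$. Let $T=\lceil H\log N\rceil$, and put
$$\epsilon_0=s\sqrt T\,\epsilon\ \text{ for best subset},\qquad \epsilon_0=s\sqrt{T/\kappa}\,\epsilon\ \text{ for the Lasso}.$$

*Fitted iteration* for a known reward $\rho$ and a bound $B$ splits a fold into $T$ parts and starts from $u_0=0$. It fits $u_{t-1}$ on part $t$ to obtain $w_t$, and sets
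$$U_t=\rho+\gamma g_{w_t},\qquad u_t=\Pi_{[-B,B]}\max_aU_t(\cdot,a).$$
For evaluation, the maximum is replaced by the average under the target policy.

The pilot runs fitted iteration on fold 1 with $\rho=r$ and $B=H$, and sets $\tilde V=\Pi_{[0,H]}u_T$. On fold 2 it fits $\tilde V$ and $\tilde V^2$, obtaining $\tilde w$ and $\tilde w_2$. Its variance estimate is
$$\hat\sigma^2=\big(g_{\tilde w_2}-(\Pi_{[0,H]}g_{\tilde w})^2\big)_++2H.$$

Write $P\tilde V=g_{\tilde w+\theta^*}$, with $\tilde w+\theta^*$ supported on $\mathcal K$. On fold 4 the residuals are
$$y_i=\tilde V(x_i')-g_{\tilde w}(z_i)=g_{\theta^*}(z_i)+\eta_i,$$
where the $\eta_i$ are martingale differences. A correction $\theta$ defines the recentered reward $\rho_\theta=r+\gamma g_{\tilde w+\theta}-\tilde V$.

### 3.2 Balanced fitted Q-evaluation

Weights computed from a whole trajectory would depend on its transition noise, so we build them online.

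**Balance$(F,\hat F,C_0)$.** The inputs are a vector-valued function $F$, a target vector $\hat F$ and a cap $C_0$. Before episode $k$, exponential weights over the signed coordinates supplies a vector $p_k$ with $\|p_k\|_1\le1$. In that episode, set
$$\omega_i=C_0\mathbf 1\{\langle p_k,F(z_i)\rangle<0\}.$$
Then update with the gain vector $G_k=L^{-1}\sum_{i\in k}\omega_iF(z_i)-\hat F$.

**Algorithm 1.** Use the Lasso in every fit.

1. Compute the pilot for the target policy $\pi$, and let $F=(\phi,\hat\sigma^2/(4H^2))$.
2. On fold 3, estimate each $\mu^\pi_{\xi_0}(F_j)$ by fitted iteration with reward $F_j/H$ and $B=1$. Call the result $\hat F$.
3. On fold 4, run Balance$(F,\hat F,C)$.
4. On fold 5, run fitted iteration for $\rho_0$ with $B=cH^2\epsilon_0$, obtaining $\hat u$.
5. Output $\hat v=\xi_0(\tilde V+\hat u)+\gamma Hn^{-1}\sum_i\omega_iy_i$.

Integrals under the known $\xi_0$ are treated as exact. Polynomially many Monte Carlo draws would also suffice.

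### 3.3 Error bound and minimax lower bound

**Theorem 1 (Dimension-free evaluation).** Let Assumptions 1–3 hold with $L\ge2$, let $\xi_0$ be reachable, and suppose
$$N\gtrsim LA^2H^7s^4\ell^4/\kappa^4.\tag{1}$$
Algorithm 1 runs in polynomial time, and with probability at least $1-\delta$,
$$|\hat v-v^\pi_{\xi_0}|\lesssim\sqrt{\frac{sAH^3\log(2/\delta)}{\kappa N}}.$$

Our lower bounds hold for every $L\ge1$ in the following range, where $d_0$ is an absolute constant:
$$s\ge8,\quad d\ge\max(s^3,d_0),\quad\kappa\le\tfrac1{16},\quad\gamma\ge\tfrac12,\quad A\ge3,\quad N\ge H^2s^2\log(d)/\kappa.\tag{2}$$

**Theorem 2 (Lower bound for evaluation).** Assume (2). For every estimator there are a three-action instance satisfying Assumptions 1–3, a target policy and a reachable $\xi_0$ such that, with probability at least $1/3$,
$$|\hat v-v^\pi_{\xi_0}|\gtrsim\frac{H\min\{R_2,\ R_1\sqrt{\log d}\}}{\sqrt{\kappa N}}.$$

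**Remark 1.** For $L\ge2$ and $A\le s\log d$, the two theorems match up to constants. The post-selection bound of Hao et al. requires strong signals and can be of order $\sqrt{sH^4/(\kappa N)}$. For bounded $A$, Theorem 1 removes that requirement and saves a factor $\sqrt H$.

## 4 Batch Policy Optimization From Episodes

For optimization, the correction must be accurate under all policies at once. The resulting rate is governed by
$$R=\min\big\{R_1,\ \sqrt{R_1R_2},\ \sqrt s\,R_2\big\}.$$

**Algorithm 2.** Use best subset in every fit, and let $\Delta=cR_1\epsilon$.

1. Compute the pilot for the optimal value.
2. If $R_2\ge R_1$, set $\hat\theta=0$. Otherwise choose $m\in[N]$ minimizing $R_1\sqrt{\ell_0/m}+R_2\sqrt{\min(m,s)}$. Put $\tau=3\Delta\sqrt{\ell_0/m}$ and
$$\Theta=\big\{\theta\in(\Delta/m)\mathbb Z^d:\ \|\theta\|_1\le\Delta,\ \|\theta\|_0\le2s\big\}.$$
On fold 4, take $\hat\theta\in\arg\min_{\theta\in\Theta}\max_{\theta'\in\Theta}\mathcal L(\theta,\theta')$, where
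$$\mathcal L(\theta,\theta')=\sum_i\mathbf 1\{|g_{\theta-\theta'}(z_i)|\ge4\tau\}\,\frac{(y_i-g_\theta(z_i))^2-(y_i-g_{\theta'}(z_i))^2}{\hat\sigma^2(z_i)}.$$
3. On fold 5, run fitted iteration for $\rho_{\hat\theta}$ with $B=cH^2\epsilon_0$. Output the policy $\hat\pi$ that is greedy for $U_T$.

**Theorem 3 (Suboptimality of the learned policy).** Let Assumptions 1–3 hold, and suppose
$$N\gtrsim(H^7s^{5/2}+LHs^2)\,\ell^3/\kappa.\tag{3}$$
With probability at least $1-\delta$, Algorithm 2 satisfies
$$\sup_{\xi_0\text{ reachable}}\big(v^*_{\xi_0}-v^{\hat\pi}_{\xi_0}\big)\lesssim\ell_0^{1/4}HR\,\epsilon,\qquad\|v^*-v^{\hat\pi}\|_\infty\lesssim\big(R_1+\ell_0^{1/4}HR\big)\epsilon.$$

**Theorem 4 (Lower bound for optimization).** Assume (2). For every learner, each of the following holds with probability at least $1/2$ on some three-action instance satisfying Assumptions 1–3, the first for a reachable $\xi_0$:
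$$v^*_{\xi_0}-v^{\hat\pi}_{\xi_0}\gtrsim HR\sqrt{\frac{\log d}{\kappa N}},\qquad\|v^*-v^{\hat\pi}\|_\infty\gtrsim(R_1+HR)\sqrt{\frac{\log d}{\kappa N}}.$$

**Remark 2 (Origin of the exponent $3/4$).** The pilot error has $\ell_1$ norm of order $R_1\epsilon$. Approximating it with $m$ features costs about $R_1\epsilon/\sqrt m$ at almost every point. Learning those features from the guaranteed visits costs $R_2\epsilon\sqrt m$. The two costs balance at $\sqrt{R_1R_2}\,\epsilon$. Proposition 1 combined with the usual complexity $s\log d$ would give only a rate linear in $s$.

Algorithm 2 uses exhaustive search. The following variant does not. Put $R_1'=sH/\sqrt{\kappa\min(L,H)}$.

**Algorithm 3.** Run Algorithm 2 with the Lasso and $\Delta=cR_1'\epsilon$, replacing step 2 as follows.

1. Let $F=(\phi\phi^\top/\hat\sigma,\,1)$ and $\mu_z=P(\cdot|z)\otimes\mathrm{Unif}(\mathcal A)$. On fold 3, fit each coordinate of $|\mathcal A|^{-1}\sum_aF(\cdot,a)$. Clipping the fits to $[-1,1]$ gives estimates $\hat F_z$ of $\mu_z(F)$.
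2. Let $\mathcal Z$ contain one uniformly chosen pair from each episode of fold 3. For each $z\in\mathcal Z$, run Balance$(F,\hat F_z,C_0)$ on fold 4 with $C_0=C/|\mathcal A|$, obtaining weights $\omega^z_i$.
3. With $\lambda=c\sqrt{C_0\ell/N}$, let $\hat\theta$ be any solution of the linear constraints
$$\|\theta\|_1\le\Delta,\qquad\Big\|\frac1n\sum_i\omega_i^z\,\phi(z_i)\frac{y_i-g_\theta(z_i)}{\hat\sigma(z_i)}\Big\|_\infty\le\lambda\quad(z\in\mathcal Z).$$

**Theorem 5 (A polynomial-time guarantee).** Let Assumptions 1–3 and (1) hold with $L\ge2$. Algorithm 3 runs in time polynomial in $N$, $d$ and $|\mathcal A|$. With probability at least $1-\delta$,
$$\|v^*-v^{\hat\pi}\|_\infty\lesssim\Big(R_1'+H|\mathcal A|^{1/4}\sqrt{R_1'R_2}\Big)\epsilon.$$

This matches Theorem 4 when $|\mathcal A|$ is bounded, $\kappa\min(L,H)\gtrsim1$ and $R_2\lesssim R_1\lesssim sR_2$. These conditions cover both $s^{3/4}$ rates in the table.

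## 5 Conclusion

The restricted eigenvalue does not by itself determine the difficulty of sparse batch RL. Episodes limit how rarely a reachable state can appear and how noisy the data can be, and both limits change the minimax exponents. We have not optimized the sample-size conditions (1) and (3). We also leave open whether the full rate of Theorem 3 is attainable in polynomial time.

## Appendix

Appendix A proves the propositions, and Appendix B gives auxiliary lemmas. Appendices C and D prove the upper bounds. Appendix E proves the lower bounds.

## A Proofs concerning episodic data

**Proof of Proposition 1.** Fix $x'$. The function $f=P(x'|\cdot)$ is nonnegative and equals $g_w$ for an $s$-sparse $w$. Therefore
$$\|f\|_\infty^2\le s\|w\|_2^2\le\frac s\kappa\,\bar\mu^-(f^2)\le\frac s\kappa\,\|f\|_\infty\,\bar\mu^-(f).$$
Now $\bar\mu^-(f)$ is the average probability of $x'$ over steps $1,\dots,L-1$, and an action is taken at each of these steps. Hence $\bar\mu(x',a')\ge\bar\mu^-(f)/(2A)$, which gives the first claim. From a reachable start, the state law at every time is a mixture of rows of $P$. This gives the second. ∎

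**Proof of Proposition 2.** Since $v^*(x)\ge\gamma Pv^*(x,a)\ge Pv^*(x,a)-1$, the function $W=H-v^*\in[0,H]$ satisfies $PW(x,a)\ge W(x)-1$. Thus $(PW)^2\ge W^2-2H$, and
$$\mathbb Vv^*(x,a)\le PW^2(x,a)-W^2(x)+2H.$$
In expectation along any policy, the first two terms telescope. Their average over $L$ steps is at most $H^2/L$, and their discounted average is at most $(1-\gamma)H^2=H$. For $v^\pi$, the same inequality holds after averaging over $a\sim\pi(\cdot|x)$, by Jensen's inequality. ∎

## B Auxiliary lemmas

"With high probability" means with failure probability at most $\delta/(dN)^5$. We intersect $O(d^2N)$ such events, always conditioning on earlier folds. Two standard inequalities are used throughout.

- **Freedman.** Let $M_i$ be martingale differences with $|M_i|\le b$, and fix $\lambda\in(0,1/b]$. With probability $1-e^{-t}$, $\sum M_i\le\lambda\sum\mathbb E_{i-1}M_i^2+t/\lambda$. Given a deterministic bound $v$ on the variance sum, optimizing $\lambda$ yields $\sum M_i\lesssim\sqrt{vt}+bt$.
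- **Chernoff over episodes.** Let $0\le h\le b$. With probability $1-2e^{-t}$, each of $\sum_ih(z_i)$ and $n\bar\mu(h)$ is at most twice the other plus $cLbt$.

**Lemma 1 (One regression).** Fix $f$ with $|f|\le B$, and write $Pf=g_w$ with $w$ supported on $\mathcal K$. Fit $f$ on $n$ transitions, and let $\sigma^2\ge\bar\mu(\mathbb Vf)+LB^2\ell/n$. With high probability:

(a) If $n\gtrsim Ls^2\ell/\kappa$, best subset has $\|\hat w-w\|_1\lesssim s\sqrt{\ell/n}\,\min\{B/\sqrt\kappa,\ \sigma/\kappa\}$.

(b) If $n\gtrsim Ls^2\ell/\kappa^2$, the Lasso with penalty $c\sigma\sqrt{\ell/n}$ has $\|\hat w-w\|_1\lesssim s\sigma\sqrt{\ell/n}/\kappa$.

The choice $\sigma=2B$ is always allowed.

*Proof.* Let $\eta_i=f(x_i')-Pf(z_i)$. The two inequalities above give
$$\Big\|\sum_i\eta_i\phi(z_i)\Big\|_\infty\lesssim\sigma\sqrt{n\ell}.\tag{4}$$

(a) For $2s$-sparse $\theta$, apply Assumption 3 with $S$ its $s$ largest coordinates. This gives $\|g_\theta\|_\infty^2\le\|\theta\|_1^2\le(4s/\kappa)\theta^\top\Sigma\theta$. On any support of size at most $2s$, the whitened average Gram matrix of an episode therefore has mean $I$ and norm at most $4s/\kappa$.

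By the matrix Chernoff bound (Tropp, 2012), the average of these matrices dominates $I/2$ except with probability $2s\exp(-n\kappa/(32sL))$. A union bound over supports shows that $\theta=\hat w-w$ satisfies
$$\|\theta\|_1^2\le\frac{8s}{\kappa n}Z,\qquad Z:=\sum_ig_\theta(z_i)^2.$$

Optimality of $\hat w$ gives $Z\le2\sum_i\eta_ig_\theta(z_i)$. Hölder's inequality and (4) now give the bound involving $\sigma$.

For the other bound, let $V=I+\sum_i\phi_S(z_i)\phi_S(z_i)^\top$. Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) states that, with probability $1-e^{-t}$,
$$\Big\|\sum_i\eta_i\phi_S(z_i)\Big\|_{V^{-1}}^2\le B^2(\log\det V+2t).$$
A union bound over $|S|\le2s$ gives $Z\lesssim B\sqrt{s\ell\,(\|\theta\|_2^2+Z)}$. Since $\|\theta\|_2^2\le Z$, we obtain $Z\lesssim B^2s\ell$.

(b) By Hoeffding's inequality over episodes, the empirical covariance is within $\kappa/(32s)$ of $\Sigma$ entrywise. Its restricted eigenvalue is then at least $\kappa/2$. The standard Lasso bound (Bickel, Ritov and Tsybakov, 2009) gives $\ell_1$ error $O(s\lambda/\kappa)$ for any penalty $\lambda\ge4\|n^{-1}\sum_i\eta_i\phi(z_i)\|_\infty$. Apply (4). ∎

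From here on, assume (3) when using best subset and (1) when using the Lasso. Then Lemma 1 applies to every part of every fold, and $H^2\epsilon_0$ is below any prescribed constant.

**Lemma 2 (Fitted iteration).** Suppose the value function sought for the reward $\rho$ is bounded by $B$. With high probability, $u_T$ and $U_T$ have supremum error $O(HB\epsilon_0)$. In optimization, the greedy policy loses $O(H^2B\epsilon_0)$ from every state.

*Proof.* By Lemma 1, each fit has supremum error $O(B\epsilon_0)$. Clipping, maximizing and averaging do not increase errors. The errors therefore obey $e_t\le\gamma e_{t-1}+cB\epsilon_0$, and $\gamma^T\le1/N\le\epsilon_0$. A greedy policy loses at most $2H$ times the error of $U_T$. ∎

**Lemma 3 (Pilot).** Let $v=v^\pi$ in evaluation and $v=v^*$ in optimization. With high probability:

(i) $\|\tilde V-v\|_\infty\le cH^2\epsilon_0\le1$.

(ii) $\mathbb V\tilde V+H\le\hat\sigma^2\le\mathbb V\tilde V+3H$.

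(iii) $\mu^\pi_\xi(\hat\sigma^2)\le11H$ for every $\xi$. In optimization this holds for every $\pi$.

(iv) $\|\theta^*\|_1\le\Delta\lesssim H\epsilon_0$, where for Algorithm 1 we define $\Delta=csH\epsilon/\sqrt\kappa$.

*Proof.* Part (i) is Lemma 2. By Lemma 1, the variance estimate has supremum error $O(H^2\epsilon_0)\le H$ before $2H$ is added, which gives (ii).

Part (i) implies $\mathbb V\tilde V\le2\mathbb Vv+2$, so (iii) follows from Proposition 2. In optimization, that proposition also permits $\sigma^2\asymp H^2/\min(L,H)$ in Lemma 1. This gives (iv) for Algorithms 2 and 3. For Algorithm 1, take $\sigma=2H$. ∎

Let $u^\pi_\theta$ be the value of $\pi$ for the reward $\rho_\theta$. The terms $\gamma P\tilde V-\tilde V$ telescope, so
$$\xi(u^\pi_\theta)=\xi(v^\pi-\tilde V)+\gamma H\mu^\pi_\xi(g_{\theta-\theta^*}).\tag{5}$$
If $\|\theta\|_1\le\Delta$, the value sought on fold 5 is therefore bounded by $\|v-\tilde V\|_\infty+2H\Delta\le cH^2\epsilon_0$. This justifies the choice of $B$ on that fold.

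**Lemma 4 (Online balancing).** Let $F$ and $\hat F$ have at most $d^2+1$ coordinates, all in $[-1,1]$. Let $\mu\le C_0\bar\mu$ be a probability distribution. With high probability,
$$\Big\|\frac1n\sum_i\omega_iF(z_i)-\mu(F)\Big\|_\infty\lesssim\|\hat F-\mu(F)\|_\infty+C_0\sqrt{L\ell/n}.$$

*Proof.* There are $K=n/L$ rounds, and the gains are bounded by $2C_0$. With its standard learning rate, exponential weights guarantees
$$\Big\|\sum_kG_k\Big\|_\infty\le\sum_k\langle p_k,G_k\rangle+cC_0\sqrt{K\ell}.$$
The chosen weight minimizes $\omega\langle p_k,F(z)\rangle$ pointwise over $\omega\in[0,C_0]$. It therefore does at least as well as the ratio $\mu/\bar\mu$, and
$$\mathbb E[\langle p_k,G_k\rangle\mid\text{earlier episodes}]\le\langle p_k,\mu(F)-\hat F\rangle\le\|\mu(F)-\hat F\|_\infty.$$
Azuma's inequality completes the proof. ∎

Put $\zeta=\kappa/(H^2s\ell)$. Under (1), both $H\epsilon_0$ and $C\sqrt{L\ell/N}$ are small multiples of $\zeta$. By Lemmas 1, 2 and 4, every imbalance in Algorithms 1 and 3 is then at most $\zeta$. Also,
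$$\zeta\Delta\lesssim\frac1{H\sqrt N},\qquad H^4\epsilon_0^2\lesssim\sqrt{H^3/N}.\tag{6}$$

## C Proof of Theorem 1: balanced fitted Q-evaluation

Write $\mu=\mu^\pi_{\xi_0}$. Proposition 1 gives $\mu\le C\bar\mu$, so Lemma 4 applies. By (5),
$$\hat v-v^\pi_{\xi_0}=\xi_0(\hat u-u^\pi_0)+\gamma H\Big(\frac1n\sum_i\omega_i\phi(z_i)-\mu(\phi)\Big)^\top\theta^*+\frac{\gamma H}n\sum_i\omega_i\eta_i.$$
The first term is $O(H^3\epsilon_0^2)$ by Lemma 2, and the second is at most $H\zeta\Delta$ in absolute value. Both are negligible by (6).

Each $\omega_i$ is determined before $x_i'$ is drawn, so the last sum is a martingale with increments at most $CH$. Balance in the last coordinate of $F$ bounds its variance sum by
$$C\sum_i\omega_i\hat\sigma^2(z_i)\le Cn(11H+4H^2\zeta)\le15CHn.$$
Since $N\gtrsim CH\ell$, Freedman's inequality bounds the last term by $cH\sqrt{CH\log(2/\delta)/N}$ with probability $1-\delta/2$. Substitute $C=2As/\kappa$. ∎

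For $L=1$, the same decomposition with best subset and $\omega=0$ gives error $O(sH^2\epsilon)$ under (3). This is the corresponding entry of the table.

## D Proofs of policy optimization

Put $e=g_{\hat\theta-\theta^*}$, so that $\|e\|_\infty\le2\Delta$. Apply (5) to $\pi^*$ and $\hat\pi$, and apply Lemma 2 on fold 5. For every $\xi$,
$$v^*_\xi-v^{\hat\pi}_\xi\le2H\sup_\pi\mu^\pi_\xi(|e|)+cH^4\epsilon_0^2.\tag{7}$$

### D.1 Proof of Theorem 3

Since $R\gtrsim s^{3/4}\sqrt H$, condition (3) makes the last term of (7) $O(HR\epsilon)$. If $R_2\ge R_1$, then $R=R_1$ and the bound on $\|e\|_\infty$ finishes the proof.

Assume $R_2<R_1$. Then $L\ge2$ and $A\le sH$. Condition (3) gives $C\le N$, $\Delta\le1/2$ and $4L\Delta^2\le H$.

**Step 1: Sparsification.** Draw $m$ independent vectors. Each equals $\Delta\,\mathrm{sign}(\theta^*_j)$ times the $j$th basis vector with probability $|\theta^*_j|/\Delta$, and is zero otherwise. Their average has mean $\theta^*$. It lies in $\Theta$, because $\theta^*$ is $2s$-sparse.

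At each $z$, Hoeffding's inequality bounds the probability of an error above $\tau$ by $\delta/N^2$. Hence some $\theta^\circ\in\Theta$ satisfies
$$\bar\mu(\mathcal E)\le\delta/N^2,\qquad\mathcal E=\{|g_{\theta^\circ-\theta^*}|>\tau\}.$$
With probability $1-\delta/N$, fold 4 avoids $\mathcal E$.

Counting gives $|\Theta|\le\min\{(2d+1)^m,(d(2m+1))^{2s}\}$. Thus $t:=\log|\Theta|+c\ell\lesssim\min(m,s)\ell$.

**Step 2: Selection.** Define
$$D_\theta=g_{\theta-\theta^\circ}\mathbf 1\{|g_{\theta-\theta^\circ}|\ge4\tau\},\qquad S(\theta)=\sum_i\frac{D_\theta^2(z_i)}{\hat\sigma^2(z_i)}.$$
On the sample, $|y_i-g_{\theta^\circ}(z_i)-\eta_i|\le\tau$. Expanding the squares gives
$$\mathcal L(\theta,\theta^\circ)\ge\frac12S(\theta)-2\sum_i\frac{D_\theta(z_i)\eta_i}{\hat\sigma^2(z_i)}.$$
The martingale has increments at most $2\Delta\le1$ and variance sum at most $S(\theta)$. Freedman's inequality with $\lambda=1/8$ gives $\mathcal L(\theta,\theta^\circ)\ge S(\theta)/4-16t$ for all $\theta\in\Theta$.

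By antisymmetry, $\max_{\theta'}\mathcal L(\theta^\circ,\theta')\le16t$. Therefore $\mathcal L(\hat\theta,\theta^\circ)\le16t$ and $S(\hat\theta)\le128t$. Since $D_\theta^2/\hat\sigma^2\le1/L$, the Chernoff bound over episodes, applied to all $\theta\in\Theta$, yields
$$\bar\mu(D_{\hat\theta}^2/\hat\sigma^2)\lesssim t/N.$$

**Step 3: Change of measure.** Let $\mu=\mu^\pi_\xi$ with $\xi$ reachable. Proposition 1, Lemma 3(iii) and the Cauchy–Schwarz inequality give
$$\mu(|e|)\le5\tau+2\Delta C\bar\mu(\mathcal E)+\sqrt{\mu(\hat\sigma^2)\,C\bar\mu(D_{\hat\theta}^2/\hat\sigma^2)}\lesssim\Big(R_1\sqrt{\ell_0/m}+R_2\sqrt{\min(m,s)}\Big)\epsilon.$$
At $m=\lceil\sqrt{\ell_0}R_1/R_2\rceil$ the bracket is $O(\ell_0^{1/4}\sqrt{R_1R_2})$. At $m=N$ it is $O(\sqrt sR_2)$. With (7), this proves the first claim.

From an arbitrary state, time zero contributes at most $2\Delta$ to $H\mu(|e|)$, and the law of the next state is reachable. This proves the second claim. ∎

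### D.2 Proof of Theorem 5

**Step 1: Feasibility.** Proposition 1 gives $\mu_z\le C_0\bar\mu$, so all imbalances are at most $\zeta$. In particular, $\sum_i\omega^z_i\le2n$. At $\theta=\theta^*$, each constrained sum is a martingale with increments at most $C_0\sqrt H$ and variance sum at most $2C_0n$. By Freedman's inequality and (1), $\theta^*$ is feasible.

**Step 2: Control on $\mathcal Z$.** Subtract the constraints at $\hat\theta$ and $\theta^*$, and take the inner product with $\hat\theta-\theta^*$. This gives $n^{-1}\sum_i\omega_i^z(e^2/\hat\sigma)(z_i)\le4\lambda\Delta$. By balance and (6),
$$\mu_z(e^2/\hat\sigma)\le4\lambda\Delta+4\zeta\Delta^2\le8\lambda\Delta.$$
Put $h(x)=\sum_a(e^2/\hat\sigma)(x,a)$ and $\beta=8|\mathcal A|\lambda\Delta$. We have shown that $Ph\le\beta$ on $\mathcal Z$.

**Step 3: Control under every policy.** The function $Ph$ is linear in $\phi_{\mathcal K}$, so $\{Ph>\beta\}$ belongs to a fixed class of VC dimension at most $s+1$. The set $\mathcal Z$ is an i.i.d. sample from $\bar\mu$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with high probability every set in this class that misses $\mathcal Z$ has $\bar\mu$-mass $O(Ls\ell/N)$.

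Fix any start and any policy. For $t\ge2$, the law of $z_{t-1}$ is at most $C\bar\mu$. Hence
$$\mathbb E(e^2/\hat\sigma)(z_t)\le\mathbb E\,Ph(z_{t-1})\le\beta+c|\mathcal A|\Delta^2CLs\ell/N\lesssim\beta,$$
where the last step uses $CLs\ell/N\le\zeta$ and (6). Treating times $0$ and $1$ separately, the Cauchy–Schwarz inequality gives
$$H\mu^\pi_\xi(|e|)\le4\Delta+cH\sqrt{\beta\,\mu^\pi_\xi(\hat\sigma)}.$$
Finally, $\mu^\pi_\xi(\hat\sigma)\le\sqrt{11H}$ and $\beta\sqrt H\asymp\sqrt{|\mathcal A|}\,R_1'R_2\epsilon^2$. Substitute into (7) and use (6). ∎

## E Proofs of Theorems 2 and 4: minimax lower bounds

The construction has *probe* states, which make the data well conditioned, and rarely visited *decision* states. Many features coincide on the decision states. Coefficients too small to detect on the probes therefore add up to a large effect there.

### E.1 Constructing MDP instances

Fix an integer $m\in[1,s/4]$. Put
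$$s_0=2\lfloor s/8\rfloor,\qquad b=\lfloor s/(4m)\rfloor,\qquad q=\lfloor d^{1/6}\rfloor.$$
The states are as follows.

- Decision states form the cube $D=\{\pm1\}^{m\times q}$.
- Probe states form the set $E$ of pairs $(y,y')\in\{\pm1\}^{s_0}\times\{\pm1\}^{d-s_0-4}$ with $\sum_jy_j=0$.
- There are three further states $x_I$, $x_+$ and $x_-$.

The reward is one at $x_+$ and zero elsewhere. The actions are $\{-1,0,1\}$. The behavior policy plays each of $\pm1$ with probability $1/A$.

**Features.** The first four features are the indicators of $E$, $x_I$, $x_+$ and $x_-$. The next $s_0$ equal $\mathbf 1$ on $D$, $y$ on $E$, and zero elsewhere. Their average is the indicator of $D$.

The remaining features equal $y'$ on $E$. Index $mb^2q^2\le d/16$ of them by $(i,j,k,l)\in[m]\times[q]\times[b]\times[bq]$, and let feature $(i,j,k,l)$ equal $a\,x_{ij}$ at $x\in D$. All other values are zero.

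**Transitions.** Let $\xi_D$ and $\xi_E$ be uniform on $D$ and $E$. Define
$$\xi_O=8\kappa\,\xi_E+(1-8\kappa)\delta_{x_I},\qquad\nu=\frac\kappa{s_0}\xi_D+\Big(\frac12-\frac\kappa{s_0}\Big)\xi_O+\frac14(\delta_{x_+}+\delta_{x_-}).$$
A base kernel $\bar P$ keeps $x_\pm$ fixed, sends $D$ to $\xi_D$, and sends $x_I$ to $\xi_O$. From $E$ it moves to each of $x_\pm$ with probability $1/(32\Lambda)$, and otherwise to $\xi_O$. Set
$$P_\theta(\cdot|z)=\gamma\bar P(\cdot|z)+(1-\gamma)\nu+g_\theta(z)(\delta_{x_+}-\delta_{x_-}).$$
Episodes start from $\nu$.

**Prior.** Draw $J=(j_1,\dots,j_m)$ and the indices $l_{ik}$ independently and uniformly. Let $\theta$ equal $\alpha$ on the coordinates $(i,j_i,k,l_{ik})$ and zero elsewhere. On $D$,
$$g_\theta(x,a)=\alpha b\,a\,S_J(x),\qquad S_J(x)=\sum_ix_{ij_i}.$$
We will always take $\alpha^2\le\log(d)/(\kappa N)$. Then (2) gives $|g_\theta|\le\alpha s/4\le1/(4H)$, so $P_\theta$ is a probability kernel. It uses $4+s_0+mb\le s$ features.

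### E.2 Verifying the eigenvalue condition

Under the behavior policy, $g_\theta$ has mean zero on $D$ and on $E$. By induction, the state law at every step is a mixture of $\xi_D$, $\xi_O$ and $\delta_{x_\pm}$. The set $D$ keeps mass $\kappa/s_0$, and each of $x_\pm$ has mass at least $1/4$.

The weight $o_h$ of $\xi_O$ satisfies
$$o_{h+1}=\gamma\Big(1-\frac\kappa{2\Lambda}\Big)o_h+(1-\gamma)o_0.$$
For $h\le L$, it follows that $0\le o_0-o_h\le o_0\kappa\min(h,H)/(2\Lambda)\le o_0/2$. Thus $E$ has mass in $[\kappa,4\kappa]$, and $x_I$ has mass at least $1/16$.

The three feature blocks are mutually orthogonal in $L_2$ at every step. The first and third have covariance at least $\kappa I$. The second has covariance at least
$$(\kappa/s_0)\mathbf 1\mathbf 1^\top+\kappa(I-\mathbf 1\mathbf 1^\top/s_0)=\kappa I.$$
Assumption 3 follows.

### E.3 Bounding the likelihood ratio

Let $\mathcal T$ record the type of every observed state, the four types being $D$, $E$, $\{x_I\}$ and $\{x_+,x_-\}$. Its law does not depend on $\theta$.

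When $\theta=0$, the probability of moving to $x_+$ is $p_D=1/(4H)$ from $D$ and $p_E\ge1/(64\Lambda)$ from $E$. Let $n_D$ and $n_E$ count the transitions from $D$ and $E$ into $\{x_+,x_-\}$. By Markov's inequality, with probability at least $0.9$,
$$n_D\le10N\kappa/(s_0H),\qquad n_E\le160N\kappa p_E.\tag{8}$$

The likelihood ratio of $\theta$ against $0$ is a product over these transitions. A transition from $z$ to $x_\pm$ contributes $1\pm g_\theta(z)/p$, where $p$ is $p_D$ or $p_E$. Under $\theta=0$ and given $\mathcal T$, these transitions have independent fair signs. Their pairs $z$ are drawn independently from $\xi_D$ or $\xi_E$ and the behavior policy.

Let $\bar L_J$ be the ratio averaged over $(l_{ik})$. Two independent draws of these indices agree in $O\sim\mathrm{Bin}(mb,1/(bq))$ places. Hence
$$\mathbb E_0[\bar L_J^2\mid\mathcal T]=\Big(1+\frac{2\alpha^2b^2m}{Ap_D^2}\Big)^{n_D}\,\mathbb E\Big(1+\frac{\alpha^2O}{p_E^2}\Big)^{n_E}.$$
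On the event (8), this gives
$$\mathbb E_0[\bar L_J^2\mid\mathcal T]\le\exp\Big(m\lambda_D+\frac{me^{\lambda_E}}q\Big),\qquad\lambda_D=c\,\frac{N\kappa\alpha^2Hs}{Am^2},\quad\lambda_E=cN\kappa\Lambda\alpha^2.\tag{9}$$

### E.4 Calculating the gap in values

Every policy has $v(x_+)-v(x_-)=\Gamma:=1/(1-\gamma^2)\ge H/2$. Therefore, for $x\in D$,
$$v^*(x)-Q^*(x,a)=\gamma\Gamma\alpha b\,\big(|S_J(x)|-aS_J(x)\big).$$
Take $\xi_0=\gamma\xi_D+(1-\gamma)\nu$. This is the row of $P_\theta$ at a decision state and action $0$, so it is reachable. From $\xi_0$, the state law at time $t$ dominates $\gamma^{t+1}\xi_D$ under every policy.

Let $\bar a(x)$ be the mean action of $\hat\pi$. The suboptimality is the expected discounted sum of the nonnegative gaps, so
$$v^*_{\xi_0}-v^{\hat\pi}_{\xi_0}\ge(\gamma\Gamma)^2\alpha b\;\xi_D\big(|S_J|-\bar aS_J\big).$$
Call the output *successful* if $\xi_D(\bar aS_J)\ge\sqrt m/3$. Khintchine's inequality gives $\xi_D(|S_J|)\ge\sqrt{m/3}$. An unsuccessful output therefore loses at least $cH^2\alpha s/\sqrt m$.

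Now fix an output and draw $J$ uniformly. The coefficients $\hat a_{ij}=\xi_D(\bar a\,x_{ij})$ satisfy $\sum_{ij}\hat a_{ij}^2\le1$. Call a coefficient *heavy* if its magnitude exceeds $1/(6\sqrt m)$. At most $36m$ are heavy.

If $J$ selects $k$ heavy coefficients, then $\xi_D(\bar aS_J)\le\sqrt k+\sqrt m/6$. Success thus requires $k\ge m/36$. The count $k$ is a sum of independent indicators with mean at most $36m/q$. For large $q$,
$$\mathbb P_J(\text{success})\le(36^2e/q)^{\lceil m/36\rceil}\le q^{-m/72}.\tag{10}$$

### E.5 Choosing parameters

**Optimization with $L\ge2$.** Take
$$\alpha^2=c\,\frac{\log d}{\kappa N}\min\Big\{\frac1\Lambda,\frac{Am^2}{Hs}\Big\},$$
with $c$ so small that $\lambda_D,\lambda_E\le(\log q)/200$. For large $d_0$, the bound (9) is at most $q^{m/100}$.

When $\theta=0$, the output is independent of $J$. By the Cauchy–Schwarz inequality, (9) and (10), the success probability given any $\mathcal T$ satisfying (8) is at most $(q^{m/100-m/72})^{1/2}\le0.1$. Hence, for some $\theta$, with probability at least $0.8$ the loss is at least
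$$cH^2\alpha s/\sqrt m\ \asymp\ H\sqrt{\frac{\log d}{\kappa N}}\,\min\Big\{\frac{R_1}{\sqrt m},\ R_2\sqrt m\Big\}.$$
Choose $m$ as the integer in $[1,s/4]$ nearest to $R_1/R_2$. The minimum is then at least $cR$.

**Optimization with $L=1$.** Add a blank decision state $x^0$ with all $x^0_{ij}=0$, leaving $\xi_D$ unchanged. In the initial law of the data only, replace $\xi_D$ by $\delta_{x^0}$. The covariance bound still holds, and decision states no longer contribute to the likelihood ratio. We may take $\lambda_D=0$, $m=1$ and $\alpha^2=c\log(d)/(\kappa N\Lambda)$. This gives the bound with $R=R_1$.

**Supremum norm.** For any $L$, replace $\xi_D$ by $\delta_{x^0}$ in both $\bar P$ and $\nu$. Again $\lambda_D=0$, and we use the same $m$ and $\alpha$ as for $L=1$. For an unsuccessful output, the gap at time zero averaged over the cube is at least
$$cH\alpha s\asymp R_1\sqrt{\log(d)/(\kappa N)}.$$
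Taking the worse of this instance and the previous one proves Theorem 4. ∎

**Evaluation.** Take $m=1$, fix $j_1=1$, and let the target policy play $a=x_{11}$ on $D$. Choose
$$\alpha^2=\frac c{\kappa N}\min\Big\{\frac{\log d}\Lambda,\frac A{Hs}\Big\}.$$
For $L=1$, use the modified initial law above and omit the second entry of the minimum.

For small $c$ and large $d_0$, the bound (9) is at most $1.04$. Including the failure of (8), the total variation distance between the null and the mixture is at most $0.2$.

Under the target policy, $g_\theta=\alpha b$ on $D$, and $g_\theta$ has mean zero on $E$. For every $\theta$ in the mixture, the value from $\xi_0$ therefore exceeds its null value by
$$\gamma\Gamma\sum_t\gamma^t\,\mathbb Eg_\theta(z_t)\ge(\gamma\Gamma)^2\alpha b\asymp\frac{H\min\{R_2,R_1\sqrt{\log d}\}}{\sqrt{\kappa N}}.$$
Under one of the two hypotheses, any estimator errs by at least half this gap with probability at least $0.4$. This proves Theorem 2. ∎
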